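# OPTIMAL LOW-RANK APPROXIMATION OF RATIONAL MATRIX FUNCTIONS IN THE UNIFORM 2-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a rational matrix function of one variable, of McMillan degree $\delta$, without poles on the unit circle or on a given real interval. Truncating its singular value decomposition at every point gives the least possible uniform 2-norm error for rank $d$, but the result is in general not rational and may be discontinuous. We prove that exactly the same error is attained by a rational function of rank at most $d$ and degree at most $2\delta$. No gap between singular values is assumed, and on the circle the bound $2\delta$ is sharp. If $H$ is a polynomial of degree $k$, every larger tolerance is met by a row space spanned by $d$ polynomial vectors of degree at most $k$. For stable $H$, degree $2\delta$ also suffices for the best stable approximant, whose error can be larger. The proofs rest on an extension of the Kalman–Yakubovich–Popov lemma from the largest eigenvalue to every eigenvalue.

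**Key words.** low-rank approximation, rational matrix functions, Schur method, Kalman–Yakubovich–Popov lemma, broadband subspace estimation.

**AMS subject classifications.** primary 47A58, secondary 15A23, 41A20, 93B36.

## 1. Introduction.

Let $\Lambda$ be the unit circle $\mathbf T$ or the interval $[-1,1]$, and let $H(\zeta)$ be an $m\times n$ rational matrix function without poles on $\Lambda$. Given $d<\min(m,n)$ and a tolerance $\varepsilon$, we look for a rational function $\hat H$ of small degree such that

$$
\begin{array}{ll}
(a) & \|H-\hat H\|_\Lambda:=\max_{\zeta\in\Lambda}\|H(\zeta)-\hat H(\zeta)\|\le\varepsilon,\\[2pt]
(b) & \operatorname{rank}\hat H(\zeta)\le d\quad\text{for all }\zeta\in\Lambda .
\end{array}\tag{1}
$$

On the circle, $H$ is a multichannel filter and $\zeta$ is the unit delay. A factorization $\hat H=FG$ with inner dimension $d$ then consists of an encoder $G$, which compresses the input to $d$ signals, and a decoder $F$. On the interval, $H$ is a matrix that depends on a parameter. In both cases the Eckart–Young theorem forces

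$$
\varepsilon\ \ge\ \varepsilon_d:=\max_{\zeta\in\Lambda}\sigma_{d+1}(H(\zeta)).\tag{2}
$$

The standard way to reach this bound is to truncate the singular value decomposition (SVD) at each point. This is the basis of principal component analysis in the frequency domain [2] and of broadband subspace methods [3]. However, the singular vectors are in general not rational [4, 5]. The dominant subspace turns quickly where $\sigma_d$ comes close to $\sigma_{d+1}$, and it jumps where they cross. Filters that follow it closely can therefore be arbitrarily long, even when $H$ has low degree.

For a constant matrix, van der Veen [1] showed that the SVD can be avoided. The solutions of (1) are governed by the inertia of $HH^*-\varepsilon^2I$. They form a large family, of which the truncated SVD is only one member. We show that for matrix functions this freedom removes the growth in degree altogether. Let $\delta$ be the McMillan degree of $H$.

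1. *The bound (2) is attained at finite degree.* There is a solution of (1) with $\varepsilon=\varepsilon_d$ for which $H-\hat H$ has degree at most $\delta$, and $\hat H$ has degree at most $2\delta$ (Theorem 3.2). On the circle, both bounds are sharp for all $\delta,d\ge1$ (Proposition 5.1).

2. *The encoder needs no dynamics of its own.* If $H$ is given by a state realization and $\varepsilon>\varepsilon_d$, then $G$ can be taken to read $d$ fixed linear combinations of the state and the input. For a polynomial $H$ of degree $k$, this makes $G$ a polynomial of degree at most $k$, however close $\varepsilon$ is to $\varepsilon_d$.

3. *Causality costs no extra degree.* The approximants in item 1 may be noncausal. If $H$ is stable and $\hat H$ is required to be stable, the optimal error on the circle can exceed $\varepsilon_d$. It is nevertheless attained with the same degree bounds (Corollary 3.5).

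Nothing is assumed about the separation or the multiplicity of singular values, and real data give real approximants.

Behind these results is a Kalman–Yakubovich–Popov (KYP) lemma for every eigenvalue (Theorem 2.3). It says that $\varepsilon>\varepsilon_d$ holds precisely when a certain constant matrix, depending on an unknown $X$, has at most $d$ nonnegative eigenvalues. Once $X$ is known, what remains is a constant approximation problem of the kind solved in [1], in an indefinite metric. On the circle, $X$ is obtained from the eigenvectors of one pencil of order $2\delta$.

**Connections.** Suppose that $\sigma_d>\varepsilon>\sigma_{d+1}$ on the whole circle, and that $HH^*-\varepsilon^2I$ has a canonical $J$-spectral factorization. Then a finite-degree approximant results from combining that factorization [6] with the formulas of [1], and we regard this case as known in substance. It requires a constant signature, which is impossible as soon as the ranges of $\sigma_d$ and $\sigma_{d+1}$ overlap.

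For varying signature, the closest work known to us is that of Ran and Rodman [7], who determine the smallest number of squares in a symmetric factorization of a matrix polynomial. Here we also need the factor to have half the degree. This is false for a general factorization with the minimal number of positive squares (§5.3), and we prove it under a strict inequality.

The case $d=0$ of Theorem 2.3 is the classical KYP lemma [8] and its version for intervals [9, 10]. The pencil lemma of §4 uses the sign characteristic [11]. For complex data it is closely related to the description of higher-rank numerical ranges by Li and Sze [12] and Woerdeman [13]. The removal of states in Lemma 2.2 is akin to the fact that static state feedback is as good as dynamic state feedback in $H_\infty$ control [14].

Three other lines of work are relevant. Meinsma and Mirkin [15] express optimal errors for noncausal sampling in terms of pointwise singular values. Melkman and Micchelli [16] showed, under total positivity assumptions, that splines can replace eigenfunctions as optimal subspaces for $n$-widths, which is similar in spirit to item 2. Kressner and Lam [17] use a constant random sketch $H(\zeta)\Omega$. It also preserves the degree, but it uses extra columns and does not attain the constant 1 in the error bound.

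**Structure of the paper.** Section 2 introduces storage forms and states the extended KYP lemma. Section 3 derives the approximation theorems from it. Section 4 proves the lemma on the circle by computing $X$, and the appendix proves it on the interval. Section 5 contains examples, including the proof of sharpness.

**Notation.** All data have coefficients in $\mathbf F=\mathbf R$ or $\mathbf C$, and so do the solutions. We write $\|\cdot\|$ for the 2-norm and $P\prec Q$ if $Q-P$ is positive definite. For a Hermitian matrix or form $P$, $\nu(P)$ is the number of *nonnegative* eigenvalues. It equals the largest dimension of a subspace on which $P\succeq0$. The condition $\nu(P)\le d$ is preserved by small perturbations. A rational function is *stable* if it has no poles in the closed unit disc.

## 2. Realizations and storage forms.

We use standard facts on rational matrices [18]. The McMillan degree satisfies $\deg H\le\delta$ if and only if there is a nonzero polynomial $p$ of degree at most $\delta$ whose product with every minor of $H$, of every order, is a polynomial of degree at most $\delta$. The degree is subadditive and is invariant under Möbius changes of variable.

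If $H$ has no pole at $0$, it has a realization

$$
H(\zeta)=D+\zeta C(I-\zeta A)^{-1}B,\qquad 
\Sigma=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A:s\times s.\tag{3}
$$

We have $s\ge\deg H$, with equality for a minimal realization. A minimal realization is reachable, and its nonzero eigenvalues are the reciprocals of the finite poles. Throughout, $I-\zeta A$ is assumed invertible on $\Lambda$.

For a state $x$ and an input $u$, write

$$
v=\begin{bmatrix}x\\u\end{bmatrix},\qquad w=Ax+Bu,\qquad 
\Psi(\zeta)=\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\ I\end{bmatrix}.
$$

Thus $w$ is the next state, and $v=\Psi(\zeta)u$ if and only if $x=\zeta w$.

Call an $s\times s$ matrix $X$ *admissible* if it is invertible and

$$
X=X^*\quad\text{when }\Lambda=\mathbf T,\qquad\qquad X+X^*\succ0\quad\text{when }\Lambda=[-1,1].
$$

Its *storage form* is

$$
\pi_X(w,x)=\operatorname{Re}\,(w+x)^*X(w-x).
$$

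For Hermitian $X$ this is $w^*Xw-x^*Xx$. Two properties will be used. First, $\pi_X$ has $s$ positive and $s$ negative squares, as is seen in the variables $w+x$ and $X(w-x)$. Second,

$$
\pi_X(w,\zeta w)\ge0\qquad(\zeta\in\Lambda),\tag{4}
$$

because the left side vanishes on the circle and equals $(1-\zeta^2)\operatorname{Re}w^*Xw$ on the interval.

Given a Hermitian matrix $M$ of order $s+n$, define the Hermitian matrices $\Phi(\zeta)$ and $\Gamma(X)$ by

$$
\Phi(\zeta)=\Psi(\zeta)^*M\Psi(\zeta),\qquad v^*\Gamma(X)v=v^*Mv+\pi_X(Ax+Bu,x).\tag{5}
$$

**THEOREM 2.1** (KYP lemma [8, 9, 10]). *If $\Phi(\zeta)\prec0$ for all $\zeta\in\Lambda$, then $\Gamma(X)\prec0$ for some admissible $X$.*

This strict form needs no reachability assumption. On the interval it is the exactness of $(D,G)$-scaling for one real parameter, with the Hermitian and skew-Hermitian parts of $X$ as the two scalings. For real data, averaging $X$ with its complex conjugate gives a real solution.

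We also use Stein's inertia theorem [19]: if $X=X^*$ and $X-A^*XA\succ0$, then $A$ has as many eigenvalues outside the unit circle as $X$ has negative eigenvalues, and none on the circle.

The next lemma shows that additional states never help to lower $\nu$.

**LEMMA 2.2.** *Adjoin a state $\xi$ whose next value $w_\xi$ is an arbitrary linear function of $(x,\xi,u)$. Let $\tilde X=[X_{ij}]_{i,j=1}^2$ be partitioned according to $(x,\xi)$, with $X_{22}$ invertible. Define the form*

$$
\tilde\Gamma(x,\xi,u)=v^*Mv+\pi_{\tilde X}\big((w,w_\xi),(x,\xi)\big),
$$

*and put $X=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Then $\nu(\Gamma(X))\le\nu(\tilde\Gamma)$.*

*If $\tilde X$ is admissible, so is $X$. If $\tilde X$ is Hermitian, then $X$ has no more negative eigenvalues than $\tilde X$.*

*Proof.* Put $a=(w+x,\ w_\xi+\xi)$ and $b=(w-x,\ w_\xi-\xi)$. Block elimination gives

$$
a^*\tilde Xb=a_1^*Xb_1+(a_1^*X_{12}+a_2^*X_{22})\,(b_2+X_{22}^{-1}X_{21}b_1).
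$$

Let $\mathcal U$ be a subspace of vectors $(x,u)$ on which $\Gamma(X)\succeq0$. Consider all $(x,\xi,u)$ with $(x,u)\in\mathcal U$ and $b_2+X_{22}^{-1}X_{21}b_1=0$. We have added as many equations as unknowns, so this subspace has dimension at least $\dim\mathcal U$. On it, $\tilde\Gamma=v^*\Gamma(X)v\ge0$. This proves the inequality.

The other claims follow from $\det\tilde X=\det X_{22}\det X$ and from $x^*Xx=\tilde x^*\tilde X\tilde x$, where $\tilde x=(x,-X_{22}^{-1}X_{21}x)$. □

**THEOREM 2.3.** *Let $0\le d<n$, and let $I-\zeta A$ be invertible on $\Lambda$. The following are equivalent:*

*(a) $\nu(\Phi(\zeta))\le d$ for all $\zeta\in\Lambda$;*

*(b) $\nu(\Gamma(X))\le d$ for some admissible $X$ over $\mathbf F$.*

*Proof.* By (4), $\Phi(\zeta)\preceq\Psi(\zeta)^*\Gamma(X)\Psi(\zeta)$. Since $\Psi(\zeta)$ is injective, (b) implies (a). The converse is proved in §4 for the circle and in the appendix for the interval. □

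Condition (b) is not convex in $X$ when $d>0$. In (a), the signature of $\Phi$ may change along $\Lambda$ in any way.

## 3. Approximation theory.

### 3.1. Reduction to a constant matrix.

For the realization (3) and $\varepsilon>0$, choose $M$ such that

$$
v^*Mv=\|Cx+Du\|^2-\varepsilon^2\|u\|^2,
$$

and denote the resulting matrix $\Gamma(X)$ by $\Gamma_\varepsilon(X)$. Then $\Phi=H^*H-\varepsilon^2I$, and Theorem 2.3 becomes a bounded real lemma for the $(d+1)$-st singular value:

$$
\varepsilon>\varepsilon_d\quad\Longleftrightarrow\quad \nu(\Gamma_\varepsilon(X))\le d\ \text{ for some admissible }X.\tag{6}
$$

Any such $X$ yields an approximant. The idea is to change the system matrix $\Sigma$ by a matrix of rank $d$ so that it becomes contractive in the metric defined by $X$. When there are no states, this is the problem of [1].

**PROPOSITION 3.1.** *Let $X$ be admissible and $\nu(\Gamma_\varepsilon(X))\le d$. There is a system matrix*

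$$
\Sigma_0=\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}=\Sigma-UV,
$$

*where $U$ has $d$ columns and $V$ has $d$ rows, with the following properties. The matrix $I-\zeta A_0$ is invertible on $\Lambda$. The transfer function $S$ of $\Sigma_0$ satisfies $\|S\|_\Lambda<\varepsilon$, and*

$$
H-S=FG,\qquad F(\zeta)=\big[\,\zeta C_0(I-\zeta A_0)^{-1}\quad I\,\big]U,\qquad G(\zeta)=V\Psi(\zeta).\tag{7}
$$

*If $X$ is Hermitian, then $A_0$ has as many eigenvalues outside the unit circle as $X$ has negative eigenvalues.*

*Proof.* On quadruples $(w,y,x,u)$ consider the form

$$
q=\pi_X(w,x)+\|y\|^2-\varepsilon^2\|u\|^2 .
$$

It is nondegenerate and has exactly $s+n$ negative squares. On the graph $(w,y)=\Sigma v$ it equals $v^*\Gamma_\varepsilon(X)v$. Hence there is a subspace $\mathcal V$ of dimension $s+n-d$ such that $q$ is negative definite on

$$
\mathcal N=\{(\Sigma v,v):v\in\mathcal V\}.
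$$

The $q$-orthogonal complement of $\mathcal N$ has $d$ negative squares. We can therefore adjoin $d$ vectors to $\mathcal N$ and obtain a negative definite subspace of dimension $s+n$. Perturb these $d$ vectors slightly, so that their $(x,u)$-parts are independent modulo $\mathcal V$. The subspace remains negative definite, and it is now the graph of a matrix $\Sigma_0$. This matrix agrees with $\Sigma$ on $\mathcal V$, so $\Sigma-\Sigma_0=UV$. By construction,

$$
\pi_X(A_0x+B_0u,\,x)+\|C_0x+D_0u\|^2<\varepsilon^2\|u\|^2\qquad\text{for }(x,u)\ne0.\tag{8}
$$

If $x=\zeta A_0x$ with $\zeta\in\Lambda$ and $x\neq0$, then (8) with $u=0$ contradicts (4). Thus $I-\zeta A_0$ is invertible. For $u\ne0$, insert $x=\zeta(I-\zeta A_0)^{-1}B_0u$ in (8). By (4), this gives $\|S(\zeta)u\|<\varepsilon\|u\|$.

To prove (7), put $L=[\zeta C_0(I-\zeta A_0)^{-1}\ \ I]$ and $Z=\zeta(I-\zeta A)^{-1}B$. Direct multiplication gives

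$$
L\Sigma\Psi=C_0(I-\zeta A_0)^{-1}Z+H,\qquad L\Sigma_0\Psi=C_0(I-\zeta A_0)^{-1}Z+S,
$$

and (7) is their difference.

Finally, for Hermitian $X$, (8) implies $X-A_0^*XA_0\succ0$, and Stein's theorem applies. □

### 3.2. Optimal approximants.

**THEOREM 3.2.** *Let $\Lambda$ be $\mathbf T$ or $[-1,1]$. Let $H$ be an $m\times n$ rational function over $\mathbf F$, of degree $\delta$, without poles on $\Lambda$, and let $0\le d<\min(m,n)$.*

*(i) There is a rational function $\hat H$ over $\mathbf F$, without poles on $\Lambda$ and of rank at most $d$, such that*

$$
\|H-\hat H\|_\Lambda=\varepsilon_d,\qquad \deg(H-\hat H)\le\delta,\qquad \deg\hat H\le2\delta .
$$

*(ii) Let $H$ have a realization (3) with $I-\zeta A$ invertible on $\Lambda$, and let $\varepsilon>\varepsilon_d$. Then $\|H-FG\|_\Lambda<\varepsilon$ for some $m\times d$ function $F$ of degree at most $s$, without poles on $\Lambda$, and some $d\times n$ function*

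$$
G(\zeta)=D_1+\zeta C_1(I-\zeta A)^{-1}B .
$$

*In particular, if $H$ is a polynomial of degree $k$, then $G$ can be taken to be a polynomial of degree at most $k$.*

*Proof.* Part (ii) follows from (6) and Proposition 3.1, with $V=[C_1\ \ D_1]$. For a polynomial, use the shift register $x=(\zeta u,\dots,\zeta^ku)$. Then $A$ is nilpotent and $\Psi$ is a polynomial of degree $k$.

For (i), we may assume that $0$ is not a pole. This is automatic on the interval. On the circle it is arranged by a substitution $\zeta\mapsto(\zeta+c)/(1+c\zeta)$ with $-1<c<1$.

Apply (6) and Proposition 3.1 to a minimal realization, with tolerances decreasing to $\varepsilon_d$. This gives functions $S_j$ with

$$
\deg S_j\le\delta,\qquad \operatorname{rank}(H-S_j)\le d,\qquad \|S_j\|_\Lambda\to\varepsilon_d .
$$

Let $p_j$ be a polynomial for $S_j$ as in the characterization of the degree in §2, normalized by $\max_\Lambda|p_j|=1$. The products of $p_j$ with the minors of $S_j$ are polynomials of degree at most $\delta$, and they are uniformly bounded on $\Lambda$. Along a subsequence, all these polynomials converge, and $p_j\to p\neq0$.

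It follows that $S_j$ converges to a rational function $S$ outside the zeros of $p$. The product of $p$ with any minor of $S$ is a polynomial of degree at most $\delta$, so $\deg S\le\delta$. At all but finitely many points of $\Lambda$ we have $\|S(\zeta)\|\le\varepsilon_d$ and $\operatorname{rank}(H-S)(\zeta)\le d$. Therefore $S$ has no poles on $\Lambda$, and both inequalities hold throughout $\Lambda$. Put $\hat H=H-S$. Equality in the error bound follows from (2). □

The limit argument at the end is the usual one for the existence of best rational approximants; see [20] for matrix functions.

In (ii), $\|H(\zeta)u\|<\varepsilon\|u\|$ for every nonzero $u$ in the kernel of $G(\zeta)$. So one may also project $H(\zeta)$ orthogonally onto the row space of $G(\zeta)$, and the error stays below $\varepsilon$. Column spaces are obtained by transposition. For example, for a pencil $H_0+tH_1$ on $[-1,1]$, column spaces of the form $\mathcal R(B_0+tB_1)$, with $d$ columns, come arbitrarily close to the uniform error of the pointwise SVD.

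### 3.3. An indefinite Fejér–Riesz theorem.

Subspace estimation often starts from a spectral density instead of a filter. Theorem 2.3 applies to this situation directly.

**COROLLARY 3.3.** *Let $P$ be an $n\times n$ Hermitian trigonometric polynomial of degree at most $k$ on $\mathbf T$, or a Hermitian polynomial of degree at most $2k$ on $[-1,1]$. Let $d<n$. Then $\nu(P(\zeta))\le d$ on $\Lambda$ if and only if there is a $d\times n$ polynomial $G$ of degree at most $k$ with*

$$
P(\zeta)\prec G(\zeta)^*G(\zeta)\qquad(\zeta\in\Lambda).
$$

*Proof.* If $G$ exists, then $P(\zeta)$ is negative definite on the kernel of $G(\zeta)$, so $\nu(P(\zeta))\le d$.

Conversely, write $P=\Psi^*M\Psi$, with the shift register of length $k$, and take $X$ from Theorem 2.3. The spectral decomposition of $\Gamma(X)$ gives a matrix $V$ with $d$ rows such that $\Gamma(X)\prec V^*V$. By (4), $P\preceq\Psi^*\Gamma(X)\Psi\prec(V\Psi)^*(V\Psi)$. □

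On the circle, the matrix Fejér–Riesz theorem applied to $G^*G-P$ now gives $P=G^*G-L^*L$, with $L$ also of degree at most $k$. This is the counterpart of the indefinite factorization on which [1] is built.

The threshold may depend on the frequency. If $R$ is a spectral density of degree $k$, take $P=R-\tau I$, where $\tau$ is any scalar trigonometric polynomial of degree at most $k$ that lies strictly above the $(d+1)$-st largest eigenvalue of $R$.

### 3.4. Causal approximants.

Now let $\Lambda=\mathbf T$ and let $H$ be stable. The encoder in (7) is then stable, but the decoder may have poles in the disc. We show that the inertia of $X$ describes exactly how many such poles an approximant must have.

**THEOREM 3.4.** *Let $H$ be stable, with a minimal realization (3) of degree $\delta$. Let $\varepsilon>0$, $r\ge0$ and $d<\min(m,n)$. The following are equivalent.*

*(a) There is a rational $\hat H$, of any degree and of rank at most $d$, with no poles on $\mathbf T$ or at $0$ and at most $r$ poles in the unit disc, such that $\|H-\hat H\|_{\mathbf T}<\varepsilon$. Poles are counted with their McMillan multiplicity.*

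*(b) There is an admissible $X$ with at most $r$ negative eigenvalues and $\nu(\Gamma_\varepsilon(X))\le d$.*

*(c) Statement (a) holds with $\hat H=FG$ of the form (7), so that $\deg(H-\hat H)\le\delta$.*

*Proof.* Proposition 3.1 shows that (b) implies (c), and (c) implies (a). Assume (a), and put $S=H-\hat H$. We construct a storage form on a large state space and then remove the extra states.

By the Smith–McMillan form, there is a unimodular polynomial matrix $Q$ such that the last $n-d$ columns of $\hat HQ^{-1}$ vanish. Let $G_1$ consist of the first $d$ rows of $Q$, and $G_2$ of the first $d$ columns of $Q^{-1}$. Then $\hat H=\hat HG_2G_1$. For $\tau>0$, put

$$
\tilde S=[\,S\quad \tau\hat HG_2\,]=S\,[\,I\quad -\tau G_2\,]+[\,0\quad \tau HG_2\,],
\qquad\text{so that}\qquad 
H=\tilde S\begin{bmatrix}I\\ \tau^{-1}G_1\end{bmatrix}.\tag{9}
$$

Fix $\tau$ so small that $\|\tilde S\|_{\mathbf T}<\varepsilon$. The second expression for $\tilde S$ shows that it has at most $r$ poles in the disc, and none on $\mathbf T$ or at $0$.

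Take a minimal realization of $\tilde S$, with state $x_1$, next state $w_1$, input $(u,g)$ and output $\tilde y$. Theorem 2.1 gives a Hermitian $Y$ for which

$$
\pi_Y(w_1,x_1)+\|\tilde y\|^2-\varepsilon^2\|u\|^2-\varepsilon^2\|g\|^2
$$

is negative definite in $(x_1,u,g)$. By Stein's theorem, $Y$ has at most $r$ negative eigenvalues.

Next, run the realization of $H$ and a shift register for $\tau^{-1}G_1$ side by side, both with input $u$. Call their joint state $x_2$; it contains $x$. Feed the output of $\tau^{-1}G_1$ into $\tilde S$ as $g$. The state matrix $A_2$ of $x_2$ has all its eigenvalues inside the disc, so there is $Z\succ0$ with $Z-A_2^*ZA_2\succ0$. Consequently,

$$
\pi_Z(w_2,x_2)\le-c_1\|x_2\|^2+c_2\|u\|^2
$$

for some $c_1,c_2>0$. For small $\eta>0$, the form

$$
\pi_Y(w_1,x_1)+\eta\,\pi_Z(w_2,x_2)+\|\tilde y\|^2-\varepsilon^2\|u\|^2\tag{10}
$$

is therefore negative definite on the subspace of those $(x_1,x_2,u)$ for which $g=0$. This subspace has codimension at most $d$.

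Restrict $(x_1,x_2)$ to the reachable subspace $\mathcal X$ of the combined system, leaving $u$ free. The restricted form (10) still has $\nu\le d$. By (9), $\tilde y=Cx+Du$ on $\mathcal X\times\mathbf F^n$. Since $(A,B)$ is reachable, $x$ can be completed to coordinates $(x,\xi)$ on $\mathcal X$.

Thus (10) is a form $\tilde\Gamma$ as in Lemma 2.2, where $\tilde X$ is the restriction of $\operatorname{diag}(Y,\eta Z)$ to $\mathcal X$. This $\tilde X$ has at most $r$ negative eigenvalues. Adding a small positive multiple of the identity makes $\tilde X$ and $X_{22}$ invertible, and preserves both eigenvalue counts as upper bounds. Lemma 2.2 now gives (b). □

**COROLLARY 3.5.** *Let $H$ be stable, with a minimal realization (3) of degree $\delta$. Let $\gamma_d$ be the infimum of $\|H-\hat H\|_{\mathbf T}$ over all stable rational $\hat H$ of rank at most $d$. Then $\varepsilon>\gamma_d$ if and only if there is an invertible $T$ with*

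$$
\sigma_{d+1}\begin{bmatrix}TAT^{-1}&\varepsilon^{-1}TB\\ CT^{-1}&\varepsilon^{-1}D\end{bmatrix}<1.\tag{11}
$$

*The infimum is attained by an approximant with $\deg(H-\hat H)\le\delta$ and $\deg\hat H\le2\delta$.*

*Proof.* Take $r=0$ in Theorem 3.4 and write $X=T^*T$. If $\Sigma_T$ denotes the matrix in (11), then $\Gamma_\varepsilon(X)$ is congruent to $\Sigma_T^*\Sigma_T-I$. This gives the equivalence.

For attainment, repeat the limit argument in the proof of Theorem 3.2. By the maximum principle, the functions $S_j$ are now uniformly bounded on the closed disc, so their limit is stable. □

Given $T$, any constant rank-$d$ approximant of $\Sigma_T$ with error less than 1 supplies $UV$ in Proposition 3.1, after the scaling is undone. In particular, the Schur method of [1] can be used here without change whenever its regularity conditions hold.

## 4. Computation of X.

In this section $\Lambda=\mathbf T$. We prove that (a) implies (b) in Theorem 2.3 by constructing $X$.

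### 4.1. Reduction to a Hermitian pencil.

Replace $M$ by $M+\eta I$, with $\eta>0$ small. By compactness this preserves (a), and a solution of (b) for the new matrix is also one for the old. We may therefore assume that $R=\Phi(-1)$ is invertible. Put $\mu=d-\nu(R)\ge0$.

Introduce $a=w+x$ and $b=w-x$. Since $I+A$ is invertible, $(a,u)$ can be used as coordinates in place of $(x,u)$, and

$$
b=A_ca+B_cu,\qquad A_c=(A-I)(A+I)^{-1},
$$

for some matrix $B_c$. The matrix $A_c$ has no eigenvalues on the imaginary axis. For real $\omega$, the equation $b=i\omega a$ is equivalent to $x=\zeta w$ with $\zeta=(1-i\omega)/(1+i\omega)$. The equation $a=0$ corresponds to $\zeta=-1$.

With a new variable $p$ of dimension $s$, define the form

$$
\mathcal B_\omega(a,u,p)=v^*Mv+\operatorname{Re}p^*(b-i\omega a).
$$

We count its nonnegative eigenvalues in two ways.

First, use $e=b-i\omega a$ as a coordinate in place of $a$. All terms involving $e$ can be absorbed into $\operatorname{Re}p^*e$ by a linear change of $p$. So the form is congruent to the direct sum of $\operatorname{Re}p^*e$ and $\Phi(\zeta)$, and $\nu(\mathcal B_\omega)=s+\nu(\Phi(\zeta))$.

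Second, the $(u,u)$ block of $\mathcal B_\omega$ is $R$, and $\omega$ occurs only in the term $-\omega\operatorname{Re}(ip^*a)$. Eliminating $u$ leaves a form in $(a,p)$ with matrix

$$
W-\omega K,\qquad K=\frac i2\begin{bmatrix}0&-I\\ I&0\end{bmatrix},
$$

where $W$ is Hermitian over $\mathbf F$ and independent of $\omega$. Thus $\nu(\mathcal B_\omega)=\nu(R)+\nu(W-\omega K)$. Comparing the two counts gives

$$
\nu(W-\omega K)\le s+\mu\qquad(\omega\in\mathbf R).\tag{12}
$$

On the other hand, for Hermitian $X$, substituting $p=Xa$ in $\mathcal B_0$ gives the form $\Gamma(X)$. Eliminating $u$ again yields

$$
\nu(\Gamma(X))=\nu(R)+\nu\left(\begin{bmatrix}I\\X\end{bmatrix}^*W\begin{bmatrix}I\\X\end{bmatrix}\right).\tag{13}
$$

It remains to make the last term at most $\mu$.

### 4.2. Pairing the eigenvectors.

**LEMMA 4.1.** *Let $W$ be a Hermitian matrix of order $2s$ over $\mathbf F$ that satisfies (12), with $\mu\ge0$. Then there is an invertible Hermitian $X$ over $\mathbf F$ for which the last term of (13) is at most $\mu$.*

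*Proof.* Condition (12) is preserved by small perturbations of $W$. Indeed, for large $|\omega|$ the count is $s$, uniformly for nearby matrices, and on a bounded interval compactness applies.

The discriminant of $\det(W-\omega K)$ is a polynomial in the real parameters of $W$. It is not identically zero, as the example $W=\operatorname{diag}(1,\dots,s,1,\dots,s)$ shows. Hence we can choose $W'\succ W$ over $\mathbf F$ that satisfies (12) and for which $W'-\omega K$ has $2s$ distinct eigenvalues.

If $W'z_j=\omega_jKz_j$, then $(\omega_j-\bar\omega_k)z_k^*Kz_j=0$. So both forms pair $z_j$ only with the eigenvector belonging to $\bar\omega_j$. For $K$ this pairing is nonzero, because $K$ is invertible.

On the plane spanned by the eigenvectors of a nonreal conjugate pair, $K$ and all the matrices $W'-\omega K$ with real $\omega$ have signature $(1,1)$. The eigenvectors of real eigenvalues can be normalized so that $z^*Kz=\pm1$. Since $K$ has signature $(s,s)$, each sign occurs the same number of times, say $\ell$. Denote these eigenvalues and eigenvectors by

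$$
\alpha_1>\dots>\alpha_\ell,\quad e_j^*Ke_j=1;\qquad\qquad 
\beta_1>\dots>\beta_\ell,\quad f_j^*Kf_j=-1 .
$$

Then

$$
\nu(W'-\omega K)=s-\ell+\#\{j:\alpha_j\ge\omega\}+\#\{j:\beta_j\le\omega\}.
$$

Setting $\omega=\alpha_{j+\mu}$ in (12) shows that at least $j$ of the $\beta$'s exceed $\omega$. That is,

$$
\beta_j>\alpha_{j+\mu}\qquad(1\le j\le\ell-\mu).\tag{14}
$$

Let $\mathcal L$ be spanned by the $s-\ell$ eigenvectors whose eigenvalues lie in the open upper half-plane, together with the $\ell$ vectors

$$
e_{j+\mu}+f_j,\qquad j=1,\dots,\ell\quad(\text{indices modulo }\ell).\tag{15}
$$

Then $\dim\mathcal L=s$, and $K$ vanishes on $\mathcal L$. In this basis $W'$ is diagonal. Its entries are $0$ on the first group and $\alpha_{j+\mu}-\beta_j$ on the second. By (14), at most $\mu$ of them are positive. Since $W\prec W'$, it follows that $\nu(W|_{\mathcal L})\le\mu$.

Suppose that $\mathbf F=\mathbf R$. Complex conjugation maps an eigenvector for $\omega$ to one for $-\bar\omega$, and it reverses the sign of $z^*Kz$. It therefore preserves the span of the first group, and we can take $f_j=\bar e_{\ell+1-j}$. The vectors (15) are then the vectors $e_j+\bar e_k$ with $j+k\equiv\mu+1\pmod\ell$. This set is invariant under conjugation, so $\mathcal L$ has a real basis.

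In either case, let the columns of $\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$ be a basis of $\mathcal L$ over $\mathbf F$. The vanishing of $K$ means that $X_1^*X_2$ is Hermitian. Consequently,

$$
(X_1+iX_2)^*(X_1+iX_2)=X_1^*X_1+X_2^*X_2\succ0,
$$

so $\det(X_1+\tau X_2)$ is a nonzero polynomial in $\tau$. For small real $\tau\ne0$, the matrix

$$
X=X_2(X_1+\tau X_2)^{-1}
$$

is Hermitian, and its graph is close to $\mathcal L$. The bound $\nu\le\mu$ therefore holds on this graph. A further small perturbation makes $X$ invertible. □

Together with (13), the lemma proves Theorem 2.3 on the circle.

Apart from the small perturbations that remove degeneracies, the construction has four steps:

1. form $W$ from the realization;
2. compute the eigenvectors of $W-\omega K$;
3. pair those with real eigenvalues as in (15), and solve for $X$;
4. solve the constant problem of Proposition 3.1.

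No sampling of the circle is involved. If the pencil has no real eigenvalues, $X$ comes from an invariant subspace, as in the usual solution of a Riccati equation. Real eigenvalues mark the frequencies at which a singular value of $H$ crosses $\varepsilon$, and the pairing (15) is what accommodates them.

## 5. Examples.

### 5.1. Crossing singular values.

Let $H=\operatorname{diag}(1+\zeta,\,1-\zeta)$ on $\mathbf T$, and $d=1$. Then $\varepsilon_1=\sqrt2$, and the truncated SVD jumps at $\zeta=\pm i$. The polynomial

$$
\hat H=\frac12\begin{bmatrix}1\\1\end{bmatrix}\begin{bmatrix}1+\zeta&1-\zeta\end{bmatrix}
$$

has error $\sqrt2$ at every point of the circle, so it is optimal.

Crossings also arise in filter banks. Let $h$ be a stable scalar filter of degree $\delta$, and suppose that $d$ numbers may be kept from each block of $N>d$ samples. The blocked $N\times N$ transfer function has a realization with $\delta$ states. Its singular values at $\zeta$ are the numbers $|h(\lambda)|$ with $\lambda^N=\zeta$. Thus $\varepsilon_d$ is the error of the ideal filter bank that passes the $d$ strongest aliases at each frequency. By Theorem 3.2, a possibly noncausal system of degree at most $2\delta$ attains the same worst-case error, for every $N$ and $d$.

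### 5.2. Sharpness of the degree bounds.

**PROPOSITION 5.1.** *For all $\delta,d\ge1$ there is a real polynomial matrix of order $d+1$ and McMillan degree $\delta$ with the following property. Every rational approximant of rank at most $d$ and error $\varepsilon_d$ on $\mathbf T$ has degree at least $2\delta$, and its error function has degree at least $\delta$.*

*Proof.* Put

$$
H_1=\begin{bmatrix}2\zeta^\delta+\sqrt2&1\\1&\sqrt2\end{bmatrix},\qquad 
h=\begin{bmatrix}\zeta^\delta+\sqrt2\\1\end{bmatrix},\qquad 
H=\operatorname{diag}(H_1,\,2I_{d-1}).
$$

The minors show that $\deg H=\delta$. On the circle, multiplication gives $H_1H_1^*=I+2hh^*$. Since $H_1^T=H_1$, also $H_1^*H_1=I+2\bar hh^T$. Hence the smallest singular value of $H$ is simple and identically 1, and $\varepsilon_d=1$.

Let $\hat H$ be optimal. A null vector $u$ of $\hat H(\zeta)$ satisfies $\|H(\zeta)u\|\le\|u\|$. It must therefore be the corresponding singular vector, that is, $u=(u_1,0)$ with $h^Tu_1=0$. The same argument applies to $\hat H^T$. So the leading $2\times2$ block of $\hat H$ equals $\varphi hh^T$ for a scalar rational function $\varphi$. This function is not identically zero, because $\|H_1(\zeta)\|>1$.

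The ratio of the two diagonal entries of this block is $(\zeta^\delta+\sqrt2)^2$. But the ratio of two entries of $\hat H$ is a ratio of polynomials of degree at most $\deg\hat H$. Hence $\deg\hat H\ge2\delta$, and subadditivity gives $\deg(H-\hat H)\ge\delta$. □

### 5.3. The strict inequality is needed.

In Corollary 3.3 we count nonnegative eigenvalues. The statement fails if only positive eigenvalues are counted and $\prec$ is replaced by $\preceq$. For $k\ge1$, take

$$
P=\begin{bmatrix}0&f\\ f&1\end{bmatrix},\qquad f=|1-\zeta|^{2k}.
$$

This trigonometric polynomial has degree $k$ and exactly one positive eigenvalue at every point of $\mathbf T$.

If $G=[g_1\ \ g_2]$ is a polynomial and $P\preceq G^*G$, then $\det(G^*G-P)\ge0$ gives

$$
|g_1|^2+f^2\le2f|g_1||g_2| .
$$

So $g_1$ is not identically zero, and $|g_1|\le2f|g_2|$. It has a zero of order at least $2k$ at $\zeta=1$, and therefore $G$ has degree at least $2k$.

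### 5.4. The cost of causality.

For $0<c<1$, let

$$
H=\operatorname{diag}\big((1-c\zeta)^{-k},\ (1+c\zeta)^{-k}\big),\qquad d=1 .
$$

Then $\varepsilon_1=(1+c^2)^{-k/2}$. For a stable approximant of rank at most one, the maximum principle gives

$$
\|H-\hat H\|_{\mathbf T}\ge\|I-\hat H(0)\|\ge1 .
$$

The ratio $\gamma_1/\varepsilon_1$ can thus be exponentially large in the degree. Indefinite storage matrices cannot be dispensed with in (6).

## 6. Conclusions.

For a rational matrix function of one variable, the best uniform 2-norm error at a given rank is attained by a rational approximant of at most twice the degree. This holds on the circle and on an interval, and on the circle it also holds under a stability constraint. Singular values may cross or coalesce without affecting the bound. For every tolerance above the optimum, the approximant comes from a low-rank change of the constant system matrix.

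Several questions remain. The causal condition (11) is finite-dimensional but not convex, and we have no efficient method for finding $T$. The construction in §4 is stated in exact arithmetic, and its numerical stability has not been analyzed. We have not parametrized all approximants when the signature of $H^*H-\varepsilon^2I$ varies, as [1] does for constant matrices. Functions of several variables are not covered.

## A. Appendix: Proof of Theorem 2.3 on the interval.

We first find a polynomial majorant without controlling its degree, and then remove the extra states by Lemma 2.2.

**LEMMA A.1.** *Let $P(t)$ be a continuous Hermitian $n\times n$ matrix function over $\mathbf F$ with $\nu(P(t))\le d<n$ on $[-1,1]$. Then $P\prec G^*G$ on $[-1,1]$ for some $d\times n$ polynomial $G$ over $\mathbf F$.*

*Proof.* Choose $\eta>0$ such that the $(d+1)$-st largest eigenvalue of $P(t)$ is at most $-\eta$ for all $t$. Let $P_+(t)$ be the positive part of $P(t)+\eta I$. It is continuous and has rank at most $d$, and $P\preceq P_+-\eta I$.

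Two $d\times n$ matrices with the same Gram matrix differ by a unitary left factor, which is orthogonal in the real case. By compactness, for every $\theta>0$ the following holds on any bounded set: if two such matrices have sufficiently close Gram matrices, then a unitary left factor brings one within distance $\theta$ of the other.

On a sufficiently fine grid $t_0<t_1<\cdots$ we can therefore choose, one after the other, matrices $G_j$ with

$$
G_j^*G_j=P_+(t_j),\qquad \|G_{j+1}-G_j\|\le\theta .
$$

If $\theta$ and the mesh are small, their piecewise linear interpolant satisfies $\|G^*G-P_+\|<\eta/2$ on the interval. A close polynomial approximation satisfies $\|G^*G-P_+\|<\eta$, and hence $P\prec G^*G$. □

Now assume (a) of Theorem 2.3, and apply Lemma A.1 to $P=\Phi$. Realize $G$ by a shift register with state $\xi$, input $u$ and output $g$, and run it next to the given system. The joint state matrix $\tilde A$ is block diagonal with a nilpotent second block, so $I-t\tilde A$ is invertible on the interval.

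Since $\Phi-G^*G\prec0$, Theorem 2.1 gives an admissible $\tilde X$ such that

$$
v^*Mv+\pi_{\tilde X}\big((w,w_\xi),(x,\xi)\big)-\|g\|^2
$$

is negative definite in $(x,\xi,u)$. The form $\tilde\Gamma$ of Lemma 2.2 is thus negative definite on the subspace $g=0$, which has codimension at most $d$. Hence $\nu(\tilde\Gamma)\le d$. The block $X_{22}$ is invertible because $\tilde X+\tilde X^*\succ0$. Lemma 2.2 gives an admissible $X$ with $\nu(\Gamma(X))\le d$. □
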